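# Binary decision rules from real-valued ones: the price of integrality in multistage adaptive optimization with fixed recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** Real-valued decision rules can be optimized efficiently, whereas the known binary decision rules for multistage problems trade scalability against a loss that is hard to quantify. We bound the loss caused by integrality in fixed-recourse problems with $n$ binary decisions and $m$ robust constraints. Suppose that a policy for the continuous relaxation keeps the relaxed decisions in $[\epsilon,1-\epsilon]$, where $\epsilon\ge0$. We show that it can be rounded non-anticipatively so that, in every scenario, each constraint changes by $O(\gamma\log(m+n)\min\{\epsilon^{-1/2},n^{1/3}\})$, where $\gamma$ is the factorization norm of the recourse matrix. Both exponents are optimal. For columns of Euclidean norm at most one we also obtain the bounds $3n^{1/3}$ and $8/\epsilon$. The second is independent of the problem size and extends the Komlós theorem to adaptive inputs. These results are existential, but a polynomial-time rule attains $\gamma\log(2m+2n)/\epsilon$. If the relaxed policy leaves a corresponding buffer in its constraints, we obtain feasible binary policies with nearly the same expected cost. With random recourse, an error of order $\sqrt n$ can be unavoidable even when $\epsilon=1/2$.

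**Keywords** Adaptive optimization · Binary decision rules · Integrality gap · Discrepancy

**Mathematics Subject Classification** 90C15 · 90C11 · 11K38

## 1 Introduction

In this paper, we study how much is lost when the decisions of a multistage adaptive optimization problem must be binary. An uncertain vector $\xi$ with support $\Xi$ is revealed over a number of stages. Given a matrix $A$ with $m$ rows and a recourse matrix $B\in\mathbb R^{m\times n}$, we seek real-valued decisions $x(\cdot)$ and binary decisions $y(\cdot)$ that solve

$$
\begin{array}{ll}
\text{minimize} & \mathbb E\big(c(\xi)^\top x(\xi)+d(\xi)^\top y(\xi)\big)\\
\text{subject to} & Ax(\xi)+By(\xi)\le h(\xi),\quad y(\xi)\in\{0,1\}^n\qquad\forall\xi\in\Xi .
\end{array}\tag{1.1}
$$

Each decision belongs to a stage and may depend only on what has been revealed by then. We number $y_1,\dots,y_n$ in the order of their stages. The problem has *fixed recourse* because $B$ does not depend on $\xi$.

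For linear data and polyhedral $\Xi$, the best linear decision rule for the continuous relaxation of (1.1) is found by linear optimization [6], and liftings give richer rules [12]. Binary decisions have been treated through finite adaptability [15], partitions of $\Xi$ [7, 21] and optimized piecewise linear thresholds [8]. Bertsimas and Georghiou [9] sought binary rules that scale like real-valued ones. They proposed integer combinations of prescribed indicator functions, and obtained mixed-integer reformulations of similar complexity for fixed and for random recourse. Their evidence on solution quality is numerical. Their work raises two questions: how close can any binary policy come to a real-valued one, and can a scalable rule come close?

Discrepancy theory answers the deterministic version of the first question. If the columns of $B$ have norm at most one, every $f\in[0,1]^n$ has a rounding $y$ with $\|B(f-y)\|_\infty=O(1)$. This follows from Lovász et al. [19] and the recent proof of the Komlós conjecture by Guo et al. [14], which builds on Banaszczyk [4] and was simplified by Karingula and Lovett [17]. That rounding needs all of $f$ in advance.

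Randomized online methods [1, 3, 18] are non-anticipative, but they succeed only with high probability in each fixed scenario, whereas (1.1) requires feasibility in all scenarios. Sum-up rounding [23] is valid in all scenarios, but its bound grows with the total variation of the sequence of columns. The bounds of Bárány [5] grow with the number of distinct columns. For general columns, the best bound known to us that holds in all scenarios is the $O(\sqrt n)$ of greedy balancing. This order is optimal when the columns are revealed online [13, 25]. A cube-root rate is known for online columns of the special form $e_i-e_j$; see [2] for the lower bound.

Fixed recourse lies between the offline and the online models: the columns are known, and only the fractional values are revealed over time. Table 1 shows that this case has its own rates.

**Table 1** Worst-case rounding error for $m\ge2$ rows and columns of norm at most one

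| Columns | Fractional values | Guarantee | Error | Reference |
|---|---|---|---|---|
| known | known | always | $O(1)$ | [14, 19] |
| online | equal to $1/2$ | high probability | $O(\sqrt{\log n})$ | [1, 18] |
| online | online | always | $\Theta(\sqrt n)$ | [13, 25] |
| known | online | always | $\Theta(n^{1/3})$ | this paper |
| known | online, in $[\epsilon,1-\epsilon]$ | always | $O(\min\{1/\epsilon,\ \log(m+n)/\sqrt\epsilon\})$ | this paper |

Our contributions are the following. Here $\gamma$ is the factorization norm of $B$, which is at most the largest norm of a column, and $\ell=\log(2m+2n)$.

1. We show that fractional decisions in $[\epsilon,1-\epsilon]$ can be rounded non-anticipatively with error at most $40\gamma\ell\min\{\epsilon^{-1/2},n^{1/3}\}$ in every constraint and scenario (Theorem 1). Neither exponent can be improved (Theorem 4). For columns of norm at most one and each fixed $m\ge2$, the worst-case error has order exactly $\min\{\epsilon^{-1/2},n^{1/3}\}$. For such columns it is also at most $\min\{3n^{1/3},8/\epsilon\}$ for every $m$ (Theorem 3).
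2. For $\epsilon>0$ we give an explicit deterministic rule with error at most $\gamma\ell/\epsilon$. It runs in polynomial time and solves no integer optimization problem (Theorem 2).
3. We show that a relaxed policy with a buffer of the corresponding order in each constraint yields a feasible policy for (1.1) with nearly the same expected cost (Theorem 5). This holds for any uncertainty set, distribution and number of stages.
4. We show that the axis-aligned rules of [9] can have error $\Omega(n)$ for any number of breakpoints. Together with a classical lower bound, our results also separate fixed from random recourse (Proposition 4).

We do not know how to implement the rules of Theorems 1 and 3 in polynomial time. Also, because a buffer is needed, our results do not enforce equations or logical constraints among the binary decisions exactly.

Section 2 constructs the rounding rules, and Sect. 3 proves the lower bounds. Section 4 returns to Problem (1.1). Two technical proofs are given in the Appendix.

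**Notation** The columns of $B$ are $b_1,\dots,b_n$. We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $e_i$ for the $i$th basis vector and $\mathbf 1(\cdot)$ for the indicator function. For a vector $a$, its componentwise square is $a^2$. Logarithms are natural unless a base is shown, $1/0=\infty$, and all rules are Borel measurable. Throughout, $M=2m+2n$ and $\ell=\log M>1$.

## 2 Rounding rules for fixed-recourse problems

In this section, we construct binary decisions that follow given fractional decisions. We first describe the structure of the rules. We then give a scalable rule, and finally the rules of optimal order.

### 2.1 Structure of the rules

A *rounding rule* maps $f\in[0,1]^n$ to $y\in\{0,1\}^n$ so that $y_t$ depends only on $f_1,\dots,f_t$. Composed with a non-anticipative fractional policy $f(\xi)$, it gives a non-anticipative binary policy. For $\epsilon\in[0,1/2]$, the *error* of a rule at *margin* $\epsilon$ is

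$$\sup_{f\in[\epsilon,1-\epsilon]^n}\|B(f-y)\|_\infty .$$

We denote the infimum of the error over all rules by $\Delta_\epsilon(B)$.

The *factorization norm* $\gamma$ of $B$ is the least nonnegative number for which

$$B_{it}=\gamma\,p_i^\top v_t\qquad\text{with}\quad\|p_i\|\le1,\ \ \|v_t\|\le1. \tag{2.1}$$

It can be computed by semidefinite optimization, and our upper bounds hold for any factorization of the form (2.1). Three estimates are useful.

- Taking $p_i=e_i$ gives $\gamma\le\max_t\|b_t\|$.
- Suppose that the constraints involve all partial sums of $n$ vectors of norm at most one, as inventory constraints do. Splitting each partial sum over dyadic intervals gives $\gamma\le1+\log_2n$.
- By [20], $\gamma$ is at most $O(\log 2m)$ times the hereditary discrepancy of $B$, the quantity that controls deterministic rounding [19]. In particular, $\gamma=O(\log 2m)$ for totally unimodular $B$.

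**Theorem 1** *For every $B\in\mathbb R^{m\times n}$ and $\epsilon\in[0,1/2]$, there is a rounding rule whose error at margin $\epsilon$ is at most*

$$40\,\gamma\,\ell\,\min\{\epsilon^{-1/2},\,n^{1/3}\}.$$

The proof is given in Sect. 2.3. Its first ingredient uses the margin to feed past errors back into future inputs. The feedback is the regularized least-squares correction used in weight quantization [10, 11, 26].

**Lemma 1** *Let $\alpha\in(0,1]$, $Q_t=I+\alpha\sum_{\tau>t}v_\tau v_\tau^\top$ and $u_t=Q_t^{-1}v_t$. Then*

$$\|u_t\|\le1,\qquad\sum_{t=1}^nu_tu_t^\top\preceq\frac2\alpha I. \tag{2.2}$$

*Suppose that a rounding rule ensures $\alpha|v_t^\top w_{t-1}|\le\epsilon$ for all $t$ and all inputs $g\in[0,1]^n$, where $w_t=\sum_{\tau\le t}(g_\tau-y_\tau)u_\tau$. Given $f\in[\epsilon,1-\epsilon]^n$, apply this rule to the inputs*

$$g_t=f_t+\alpha\,v_t^\top w_{t-1}. \tag{2.3}$$

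*Then $g\in[0,1]^n$, each $y_t$ depends only on $f_1,\dots,f_t$, and $\sum_t(f_t-y_t)v_t=w_n$.*

*Proof* Since $Q_t\succeq I$, we have $\|u_t\|\le1$. The Sherman–Morrison formula gives

$$Q_t^{-1}-Q_{t-1}^{-1}=\frac{\alpha\,u_tu_t^\top}{1+\alpha\,v_t^\top u_t}\succeq\frac\alpha2u_tu_t^\top .$$

Summing over $t$ and using $Q_n=I$ proves (2.2).

If $g_1,\dots,g_{t-1}\in[0,1]$, then the guarantee of the rule applies to $w_{t-1}$, so $g_t\in[0,1]$. By induction, the construction is well defined and non-anticipative. Finally,

$$Q_tw_t=(Q_{t-1}-\alpha v_tv_t^\top)w_{t-1}+(g_t-y_t)v_t=Q_{t-1}w_{t-1}+(f_t-y_t)v_t .$$

Summing over $t$ proves the last claim. □

To apply the lemma, extend $p_1,\dots,p_m$ to a list $p_1,\dots,p_M$ of all the vectors $\pm p_i$ and $\pm v_t$. Put

$$a_t=(p_i^\top u_t)_{i\le M},\qquad s_t=\sum_{\tau\le t}(g_\tau-y_\tau)a_\tau=(p_i^\top w_t)_{i\le M}. \tag{2.4}$$

By (2.2), $\sum_ta_{t,i}^2\le2/\alpha$ for every $i$. Thus $2/\alpha$ takes the place of the horizon. Lemma 1 turns any rule that satisfies

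$$\max_{t,i}s_{t,i}\le\rho\le\epsilon/\alpha\qquad\forall g\in[0,1]^n \tag{2.5}$$

into a rule with error at most $\gamma\rho$ at margin $\epsilon$.

### 2.2 A scalable rule

Error feedback with stochastic rounding is known to have small error with high probability for a fixed input [10, 26]. Since the columns are known, the randomness can be removed by a pessimistic estimator [22] that does not involve future inputs. This gives a guarantee for all inputs at once.

**Theorem 2** *Let $\epsilon\in(0,1/2]$. Given a factorization (2.1), there is an explicit deterministic rule with error at most $\gamma\ell/\epsilon$ at margin $\epsilon$. After polynomially many preprocessing operations, each decision takes $O(m+n)$ arithmetic operations and evaluations of the exponential function.*

*Proof* Take $\alpha=\epsilon^2/\ell$ and define

$$\Phi_t(s)=\sum_{i=1}^M\exp\Big(2\epsilon s_i+\frac{\epsilon^2}2\sum_{\tau>t}a_{\tau,i}^2\Big).$$

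Choose $y_t\in\{0,1\}$ to minimize $\Phi_t(s_{t-1}+(g_t-y_t)a_t)$, taking $y_t=0$ in a tie. If $Y$ is a Bernoulli variable with mean $g_t$, Hoeffding's lemma gives $\mathbb E\exp(\theta(g_t-Y))\le\exp(\theta^2/8)$ for all real $\theta$. Hence

$$\Phi_t(s_t)\le\mathbb E\,\Phi_t\big(s_{t-1}+(g_t-Y)a_t\big)\le\Phi_{t-1}(s_{t-1}).$$

It follows that

$$\exp(2\epsilon s_{t,i})\le\Phi_0(0)\le M\exp(\epsilon^2/\alpha)=\exp(2\ell).$$

Thus (2.5) holds with $\rho=\ell/\epsilon=\epsilon/\alpha$. The vectors $a_t$ and the sums in $\Phi_t$ are computed in advance, and the correction in (2.3) is $\alpha$ times a component of $s_{t-1}$. This gives the operation count. □

### 2.3 Rules of optimal order

The preceding proof pays for the variance of every rounding step. We now show that a better rule pays for only a small fraction of the steps.

Consider arbitrary vectors $a_1,\dots,a_n$, and let $s_t=\sum_{\tau\le t}(g_\tau-y_\tau)a_\tau$. Let $V_n(s)$ be either $\|s\|_\infty$ or $\max_is_i$, and define

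$$V_{t-1}(s)=\min_{\lambda\in[0,1]}\max\big\{V_t(s+\lambda a_t),\,V_t(s+(\lambda-1)a_t)\big\}. \tag{2.6}$$

Partial minimization preserves convexity, so every $V_t$ is convex. Every $V_t$ is also Lipschitz. Let $\lambda_t(s)$ be the least minimizer in (2.6), and consider the threshold rule

$$y_t=\mathbf 1\big(g_t>\lambda_t(s_{t-1})\big). \tag{2.7}$$

Unlike the indicator functions in [9], the one in (2.7) depends on the earlier binary decisions.

**Proposition 1** *Rule (2.7) ensures $V_n(s_t)\le V_0(0)$ for all $t$ and all $g\in[0,1]^n$.*

*Proof* Write $\lambda=\lambda_t(s_{t-1})$. The rule gives $g_t-y_t\in[\lambda-1,\lambda]$, so convexity yields $V_t(s_t)\le V_{t-1}(s_{t-1})$. Since $0\in[\lambda-1,\lambda]$ for every $\lambda\in[0,1]$, convexity also gives $V_t\le V_{t-1}$ pointwise. Therefore $V_n(s_t)\le V_t(s_t)\le V_0(0)$. □

To bound $V_0(0)$, we choose a penalty function $U$ and study the convex functions

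$$F_t(z)=\sup_\eta\{V_t(z+\eta)-U(\eta)\}. \tag{2.8}$$

They will be finite for both of our choices of $U$. The next lemma is the key step. On each line parallel to $a_t$, passing from $F_t$ to $F_{t-1}$ increases the function only within a window of unit length.

**Lemma 2** *Fix $t$, and write $a=a_t$. Suppose that a vector $\nu$ and a number $\kappa$ satisfy, for all $\eta$,*

$$U(\eta-\nu)\le U(\eta)+\kappa,\qquad\min_\pm U(\eta-\nu\pm a)\le U(\eta)+\kappa. \tag{2.9}$$

*Let $S_t=\{z:F_t(z)<F_t(z+a)\text{ and }F_t(z)<F_t(z-a)\}$. Then:*

(i) *$F_{t-1}(z)\le F_t(z)$ for $z\notin S_t$;*

(ii) *$F_{t-1}(z)\le F_t(z+\nu)+\kappa$ for all $z$;*

(iii) *for every $z$, the set $\{\tau\in\mathbb R:z+\tau a\in S_t\}$ has diameter at most one.*

*Proof* Taking $\lambda=1$ or $\lambda=0$ in (2.6) gives, for either sign,

$$V_{t-1}(s)\le\max\{V_t(s),V_t(s\pm a)\}. \tag{2.10}$$

Hence $F_{t-1}(z)\le\max\{F_t(z),F_t(z\pm a)\}$ for either sign, which proves (i).

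For (ii), fix $\eta$ and choose the sign that attains the minimum in (2.9). By (2.8),

$$V_t(z+\eta)\le F_t(z+\nu)+U(\eta-\nu),\qquad V_t(z+\eta\pm a)\le F_t(z+\nu)+U(\eta-\nu\pm a).$$

Now (2.9) and (2.10) give $V_{t-1}(z+\eta)-U(\eta)\le F_t(z+\nu)+\kappa$. Taking the supremum over $\eta$ proves (ii).

For (iii), note that $D(\tau)=F_t(z+(\tau+1)a)-F_t(z+\tau a)$ is nondecreasing. If $\tau$ and $\tau'$ both belong to the set, then $D(\tau'-1)<0<D(\tau)$, so $\tau'<\tau+1$. □

The windows are determined by the columns alone. A widely spread random point therefore rarely falls in them, much as a perturbed leader rarely changes in online learning [16]. We first use the density

$$\mu_R(z)=\prod_i\frac1R\cos^2\Big(\frac{\pi z_i}{2R}\Big)\,\mathbf 1(|z_i|\le R),$$

which Smirnov and Vershynin [24] and Guo et al. [14] used in discrepancy theory. Direct integration gives $\int(\partial_a\sqrt{\mu_R})^2=\pi^2\|a\|^2/(4R^2)$, since the mixed terms vanish. By the Cauchy–Schwarz inequality,

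$$\int|\partial_a\mu_R|\le\frac{\pi\|a\|}R. \tag{2.11}$$

**Proposition 2** *Suppose that $\|a_t\|\le1$ and $\sum_t\|a_t\|^2\le N$, where $N>0$. Let $V_n=\|\cdot\|_\infty$. Then $V_0(0)\le3N^{1/3}$.*

*Proof* Take $R=N^{1/3}$ and $U(\eta)=\|\eta\|^2/(2R)$. Then (2.9) holds with $\nu=0$ and $\kappa=\|a_t\|^2/(2R)$. Moreover, $F_n(z)\le\|z\|_\infty+R/2$.

Let $Z$ have density $\mu_R$. On each line parallel to $a_t$, the maximum of $\mu_R$ is at most half its total variation. Lemma 2(iii) and (2.11) therefore give

$$\mathbb P(Z\in S_t)\le\frac12\int|\partial_{a_t}\mu_R|\le\frac\pi{2R}.$$

By Jensen's inequality and Lemma 2(i)–(ii),

$$V_0(0)\le F_0(0)\le\mathbb EF_0(Z)\le\mathbb EF_n(Z)+\frac{\pi}{2R}\cdot\frac N{2R}\le\Big(\frac32+\frac\pi4\Big)R\le3R.\qquad\square$$

For Theorem 1 we must replace the sum of all squared entries by the largest such sum in a single row. We use a penalty under which a window costs only a small translation. We then show that this cost is dominated by a large random jump that occurs with probability $R^{-3}$.

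**Proposition 3** *Suppose that $a_{t,i}=p_i^\top u_t$ for $i\le M$, where $\|p_i\|\le1$ and $\|u_t\|\le1$, and that $\sum_ta_{t,i}^2\le N$ for every $i$. Let $V_n(s)=\max_is_i$. Then, for every $R\ge1$,*

$$V_0(0)\le R\Big(2\ell+\frac12+\frac{12N}{R^3}\Big).$$

*Proof* The proof has three steps.

*Step 1: the penalty.* Let $U(\eta)=R\log\sum_i\exp(\eta_i/R)$. By induction in (2.6), each $V_t$ is nondecreasing in every coordinate and satisfies $V_t(s+\theta e)=V_t(s)+\theta$. Hence

$$V_t(z+\eta)\le V_t(z)+\max_i\eta_i\le V_t(z)+U(\eta).$$

Since $U(0)=R\ell$, it follows that

$$V_t-R\ell\le F_t\le V_t. \tag{2.12}$$

Each $F_t$ is convex, Lipschitz and nondecreasing in every coordinate.

Condition (2.9) holds with $\nu=a_t^2/(2R)$ and $\kappa=0$. Its first part holds because $\nu\ge0$. Its second part follows from $\cosh\theta\le\exp(\theta^2/2)$, which gives

$$\frac12\sum_\pm\exp\frac{U(\eta-\nu\pm a_t)}R=\sum_i\exp\Big(\frac{\eta_i}R-\frac{a_{t,i}^2}{2R^2}\Big)\cosh\frac{a_{t,i}}R\le\exp\frac{U(\eta)}R .$$

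*Step 2: one decision.* Let $Z=R\,(p_i^\top G)_{i\le M}$, where $G$ is a standard Gaussian vector. Let

$$J_t=\beta_tR\big(\sqrt3\,\zeta_ta_t+a_t^2\big),$$

where $\beta_t$ is Bernoulli with mean $R^{-3}$ and $\zeta_t$ is standard normal. All these variables are independent. We claim that, for every fixed $z$,

$$\mathbb EF_{t-1}(z+Z)\le\mathbb EF_t(z+Z+J_t). \tag{2.13}$$

Since $I-u_tu_t^\top\succeq0$, we may write $z+Z=z'+R\zeta a_t$, where $\zeta$ is standard normal and independent of the random vector $z'$. Condition on $z'$. Let $l$ be an affine function that supports $\tau\mapsto F_t(z'+R\tau a_t)$ at $\tau=0$, and put

$$\psi_0(\tau)=F_t(z'+R\tau a_t)-l(\tau),\qquad\psi_1(\tau)=F_t(z'+R\tau a_t+Ra_t^2)-l(\tau).$$

These functions are convex, with $0\le\psi_0\le\psi_1$ and $\psi_0(0)=0$. Because $Ra_t^2=2R^2\nu$ and $2R^2\ge1$, convexity gives

$$F_t(z'+R\tau a_t+\nu)-F_t(z'+R\tau a_t)\le\frac{\psi_1(\tau)-\psi_0(\tau)}{2R^2}\le\frac{\psi_1(\tau)}{2R^2}.$$

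By Lemma 2(iii), the set of $\tau$ with $z'+R\tau a_t\in S_t$ has measure at most $1/R$. Let $\varphi$ be the standard normal density. Lemma 2(i)–(ii) then yields

$$\mathbb E_\zeta\,(F_{t-1}-F_t)(z'+R\zeta a_t)\le\frac1{2R^3}\sup_\tau\varphi(\tau)\psi_1(\tau). \tag{2.14}$$

For all $\sigma$ and $\tau$ we have $\varphi(\tau)\varphi(\sigma-\tau)\le(2\pi)^{-1}\exp(-\sigma^2/4)$, and this is at most the density of $2\zeta$ at $\sigma$. By Jensen's inequality and $\psi_1\ge0$,

$$\varphi(\tau)\psi_1(\tau)\le\int\varphi(\tau)\varphi(\sigma-\tau)\psi_1(\sigma)\,d\sigma\le\mathbb E\psi_1(2\zeta).$$

Furthermore, $\psi_0(\zeta)\le\frac12\psi_0(2\zeta)\le\frac12\psi_1(2\zeta)$. The right-hand side of (2.14) is therefore at most

$$R^{-3}\big(\mathbb E\psi_1(2\zeta)-\mathbb E\psi_0(\zeta)\big).$$

The function $l$ cancels in this difference, and $2\zeta$ has the same law as $\zeta+\sqrt3\zeta_t$. The last expression thus equals

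$$\mathbb E\big[F_t(z'+R\zeta a_t+J_t)-F_t(z'+R\zeta a_t)\mid z'\big].$$

Averaging over $z'$ proves (2.13).

*Step 3: all decisions.* Apply Jensen's inequality, and then apply (2.13) successively, conditionally on $z=J_1+\dots+J_{t-1}$. Since $F_n\le V_n$, we obtain

$$F_0(0)\le\mathbb EF_0(Z)\le\mathbb E\max_i\Big(Z_i+\sum_tJ_{t,i}\Big)\le R\log\sum_i\mathbb E\exp\frac{Z_i+\sum_tJ_{t,i}}R .$$

We have $\mathbb E\exp(Z_i/R)\le\exp(1/2)$. Since $|a_{t,i}|\le1$, we also have

$$\mathbb E\exp(J_{t,i}/R)=1+R^{-3}\big(\exp(\tfrac52a_{t,i}^2)-1\big)\le\exp\big(12a_{t,i}^2/R^3\big).$$

By independence, $F_0(0)\le R(\ell+\frac12+12N/R^3)$. The claim follows from (2.12). □

*Proof of Theorem 1* For $\epsilon>0$, take $R=10/\sqrt\epsilon$ and $\alpha=24/(\ell R^3)\le1$. Apply Propositions 1 and 3 to the vectors (2.4), with $N=2/\alpha$. Then $12N/R^3=\ell$, so $s_{t,i}\le\rho:=4\ell R$ for all $t$ and $i$. Since $\alpha\rho=96/R^2\le\epsilon$, condition (2.5) holds. The error is at most $\gamma\rho=40\gamma\ell/\sqrt\epsilon$.

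For the other bound we use no feedback. Apply the two propositions with $g=f$, $u_t=v_t$, $N=n$ and $R=n^{1/3}$. The error is at most $\gamma n^{1/3}(2\ell+25/2)\le40\gamma\ell n^{1/3}$ on all of $[0,1]^n$. □

### 2.4 Bounds without logarithms

For columns of bounded norm, there are three bounds that have no logarithmic factor.

**Theorem 3** *If $\|b_t\|\le1$ for all $t$, then for every $\epsilon\in[0,1/2]$,*

$$\Delta_\epsilon(B)\le\min\Big\{3n^{1/3},\ \frac{8m^{3/4}}{\sqrt\epsilon},\ \frac8\epsilon\Big\}.$$

*Proof* The first bound follows from Propositions 1 and 2 with $a_t=b_t$.

For the second, let $\epsilon>0$, and use Lemma 1 with $v_t=b_t$ and $\alpha=\epsilon^{3/2}m^{-5/4}/8$. Taking traces in (2.2) gives $\sum_t\|u_t\|^2\le2m/\alpha$. Propositions 1 and 2 with $a_t=u_t$ give a rule with

$$\|w_t\|_\infty\le3(2m/\alpha)^{1/3}\le8m^{3/4}/\sqrt\epsilon\qquad\text{for all }t.$$

Then $\alpha|v_t^\top w_{t-1}|\le\alpha\sqrt m\,\|w_{t-1}\|_\infty\le\epsilon$. Lemma 1 applies and gives $B(f-y)=w_n$.

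The third bound is proved in the Appendix. □

The last bound depends on neither $m$ nor $n$. At $\epsilon=1/2$ the only input is $f=e/2$, and the bound reduces to the Komlós theorem [14], with a larger constant.

## 3 Lower bounds and random-recourse problems

In this section, we show that the exponents in Theorem 1 are optimal. We also show that its conclusion fails for axis-aligned rules and for random recourse.

Rounding is itself an instance of (1.1). Let $\xi_t$ be revealed just before $y_t$ is chosen, and consider the *tracking problem* with constraints

$$-\rho e\le B\big(y(\xi)-\xi\big)\le\rho e\qquad\forall\xi\in[\epsilon,1-\epsilon]^n. \tag{3.1}$$

In its relaxation, the linear decision rule $y(\xi)=\xi$ leaves slack $\rho$ in every constraint. The binary problem is infeasible whenever $\rho<\Delta_\epsilon(B)$. Lower bounds on $\Delta_\epsilon(B)$ therefore apply to all binary policies, however they are parameterized.

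**Theorem 4** *For every $n\ge1$ and $\epsilon\in[0,1/2]$, there is a matrix $B\in\mathbb R^{2\times n}$ with columns of norm at most one such that*

$$\Delta_\epsilon(B)\ge\tfrac1{432}\min\{\epsilon^{-1/2},n^{1/3}\}.$$

*Proof* Fix an integer $N\ge1$. A *sweep* is the list of columns $2^{-1/2}(-j/N,1)^\top$ for $j=-N,\dots,N$. Let $B_N$ consist of $N^2$ sweeps, so that it has at most $3N^3$ columns. We first show that every rule has an input $f$, with entries in $[0,1]$, such that

$$\|B_N(f-y)\|_\infty\ge N/12. \tag{3.2}$$

Since the rule is deterministic, we may choose each $f_t$ in response to its earlier outputs. Let $(\sigma_1,\sigma_2)$ be $\sqrt2$ times the accumulated error, and let $\Psi=N\sigma_1+2\sigma_2^2$. At a column with index $j$, the residual $\eta=f_t-y_t$ changes $\Psi$ by

$$\eta(4\sigma_2-j)+2\eta^2.$$

As long as $|\sigma_2|\le N/4$, choose

$$f_t=\begin{cases}1,&4\sigma_2-j>1/2,\\ 1/2,&|4\sigma_2-j|\le1/2,\\ 0,&4\sigma_2-j<-1/2.\end{cases}$$

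Each step then either has $\eta=0$ or increases $\Psi$ by at least $1/4$. Every sweep contains a step of the second kind. Otherwise $\sigma_2$ would remain constant, and the sweep would reach an integer $j$ nearest to $4\sigma_2$, where $\eta=\pm1/2$.

If $|\sigma_2|$ ever exceeds $N/4$, choose $f_t=\mathbf 1(\sigma_2>0)$ from then on, so that $|\sigma_2|$ cannot decrease. If it never does, then at the end $\Psi\ge N^2/4$, and so $\sigma_1\ge N/8$. In both cases the error is at least $N/(8\sqrt2)$, which proves (3.2).

Projecting the inputs onto $[\epsilon,1-\epsilon]$ before rounding shows that $\Delta_0(B_N)\le\Delta_\epsilon(B_N)+3\epsilon N^3$. Let $L=\min\{\epsilon^{-1/2},n^{1/3}\}$. If $L\ge9$, take $N=\lfloor L/9\rfloor\ge L/18$. Then $3N^3\le n$ and $\epsilon N^2\le1/81$, so

$$\Delta_\epsilon(B_N)\ge\frac N{12}-\frac N{27}\ge\frac N{24}\ge\frac L{432}.$$

If $L<9$, the single column $e_1$ with input $1/2$ suffices. In either case we append zero columns to obtain $n$ columns. □

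By Theorems 3 and 4, for each fixed $m\ge2$ the worst-case error over columns of norm at most one has order exactly $\min\{\epsilon^{-1/2},n^{1/3}\}$. For $\epsilon=0$ the constants do not depend on $m$.

The axis-aligned rules of [9, Sect. 2.3] are integer combinations of a constant and functions $\mathbf 1(\xi_t\ge\beta)$. Part (ii) below is the classical online balancing argument [25], written in the form (1.1).

**Proposition 4**

(i) *Let $B=e^\top$ and $\epsilon=1/4$. If an axis-aligned rule, with any number of breakpoints, is feasible in (3.1), then $\rho\ge n/4$.*

(ii) *Let $\xi_t\in\mathbb R^2$ range over $\|\xi_t\|_1\le1$ and be revealed just before $y_t$ is chosen. Consider the random-recourse constraint $\|\sum_t(y_t-\frac12)\xi_t\|_\infty\le\rho$. It is satisfied by $y=e/2$ with $\rho=0$, but every feasible binary policy requires $\rho\ge\sqrt n/4$.*

*Proof* (i) For such a rule, $e^\top(y(\xi)-\xi)$ is a constant plus $\sum_t(k_t(\xi_t)-\xi_t)$, where each $k_t$ is integer-valued. The values of the $t$th summand at $1/4$ and $3/4$ differ by at least $1/2$. The sum therefore takes two values that differ by at least $n/2$.

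(ii) Choose $\xi_t$ orthogonal to the current sum, with $\|\xi_t\|_1=1$. Each step adds $\|\xi_t\|^2/4\ge1/8$ to the squared Euclidean norm. At the end, some coordinate has absolute value at least $\sqrt n/4$. □

Thus, for a fixed positive margin and columns of norm at most one, the error is bounded under fixed recourse and can grow like $\sqrt n$ under random recourse.

## 4 Guarantees for multistage problems

In this section, we transfer the rounding bounds to Problem (1.1). A *relaxed policy with margin $\epsilon$ and buffer $\rho$* is a non-anticipative pair $(x,f)$ with finite expected cost such that

$$f(\xi)\in[\epsilon,1-\epsilon]^n,\qquad Ax(\xi)+Bf(\xi)\le h(\xi)-\rho e\qquad\forall\xi\in\Xi. \tag{4.1}$$

Any rule with error at most $\rho$ turns such a policy into a feasible one. A worst-case objective with deterministic costs can be treated as one more row of $B$. For an expected objective with uncertain costs, the rounding must also be nearly unbiased. We assume that $\mathbb E\|d(\xi)\|_1<\infty$, and we write $\ell_\delta=\log((m+n)/\delta)$ for $\delta\in(0,1)$.

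**Lemma 3** *There is an absolute constant $C_0$ with the following property. Given (2.1) and $\delta\in(0,1)$, there is a randomized polynomial-time rounding rule such that, for each fixed $f\in[0,1]^n$:*

(i) *$|\mathbb Ey_t-f_t|\le\delta/2$ for all $t$;*

(ii) *with probability at least $1-\delta/2$, we have $\|\sum_{\tau\le t}(f_\tau-y_\tau)b_\tau\|_\infty\le C_0\gamma\ell_\delta$ for all $t$.*

*Proof* See the Appendix. □

**Theorem 5** *There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let $(x,f)$ be a relaxed policy with margin $\epsilon$ and buffer $\rho$.*

(i) *If $\rho\ge C\gamma\ell_\delta\min\{\epsilon^{-1/2},n^{1/3}\}$, then there is a deterministic non-anticipative binary policy $y$ such that $(x,y)$ is feasible in (1.1) and*

$$\mathbb E\big(d(\xi)^\top y(\xi)\big)\le\mathbb E\big(d(\xi)^\top f(\xi)\big)+\delta\,\mathbb E\|d(\xi)\|_1. \tag{4.2}$$

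(ii) *If $\epsilon>0$ and $\rho\ge C\gamma\ell_\delta/\epsilon$, then a randomized rule computes binary decisions from $f(\xi)$ non-anticipatively and in polynomial time. They are feasible for every scenario and every random seed, and (4.2) holds on average over the seed.*

*Proof* Apply the rule of Lemma 3 to $f(\xi)$, with a seed independent of $\xi$. Accept its outputs until the first index $t$, if any, at which accepting $y_t$ would violate the bound in Lemma 3(ii). From that index on, apply the deterministic rule for the matrix $(b_t,\dots,b_n)$. We use Theorem 1 for part (i) and Theorem 2 for part (ii). This submatrix inherits the factorization (2.1).

In every scenario and for every seed, the total error is at most $C_0\gamma\ell_\delta$ plus the error of the deterministic rule. Since $\ell\le2\ell_\delta$, this is at most $\rho$ when $C$ is large enough. Feasibility follows from (4.1).

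For each $\xi$, the switch occurs with probability at most $\delta/2$. The mean of $y_t$ over the seed is therefore within $\delta$ of $f_t(\xi)$. By Fubini's theorem, (4.2) holds on average over the seed. It then holds for at least one seed, which we fix in part (i). □

For linear data and polyhedral $\Xi$, the best linear decision rule satisfying (4.1) is found by linear optimization, given the second moments of $\xi$ [6, 12]. Whenever that problem is feasible with the buffer in part (ii), we obtain a binary policy of nearly the same cost without any integer optimization. By (3.1) and Theorem 4, the buffer in part (i) is optimal in the worst case up to the logarithmic factor.

The margin and the buffer can be supplied by a single interior policy.

**Corollary 1** *Suppose that some relaxed policy has margin $\epsilon_0>0$, buffer $\rho_0>0$ and cost $\Pi_0$. Let $\Pi$ be the cost of any relaxed policy with margin and buffer zero. If*

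$$\lambda:=\Big(\frac{C\gamma\ell_\delta}{\rho_0\sqrt{\epsilon_0}}\Big)^{2/3}\in(0,1],$$

*then (1.1) has a feasible policy of cost at most $\Pi+\lambda(\Pi_0-\Pi)+\delta\,\mathbb E\|d(\xi)\|_1$.*

*Proof* Give weight $\lambda$ to the first policy and $1-\lambda$ to the second. The combination has margin $\lambda\epsilon_0$ and buffer $\lambda\rho_0=C\gamma\ell_\delta/\sqrt{\lambda\epsilon_0}$. Now apply Theorem 5(i). □

*Example 1* Consider an inventory of $k$ products. In period $t$ we may process one lot with known net composition $q_t\in\mathbb R^k$, where $\|q_t\|\le1$. The demand is $\xi_tq_t$, with $\xi_t\in[0,1]$ observed at the start of the period. The deviation of the stock from its target is

$$I_t=I_{t-1}+(y_t-\xi_t)q_t+x_t,\qquad I_0=0,$$

and it must satisfy $\|I_t\|_\infty\le R$ for a positive integer $R$. We minimize the worst-case emergency cost $\sum_t\|x_t\|_\infty$. With divisible lots this cost is zero.

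With indivisible lots, let $f_t$ be the projection of $\xi_t$ onto $[\epsilon,1-\epsilon]$, and put $x_t=(\xi_t-f_t)q_t$. This costs at most $\epsilon$ per period. By Theorem 1 and the dyadic bound on $\gamma$, the storage constraints can be met with

$$\epsilon=\big(40(1+\log_2n)\log(2kn+2n)/R\big)^2,$$

provided that this number is at most $1/2$.

Conversely, let $k=2$, and let the lots run through copies of $B_N$ with $N=36R$. By (3.2), the demand can force an imbalance of $3R$ within each copy. Storage absorbs at most $2R$, so each copy costs at least $R$ and lasts $O(R^3)$ periods. Over long horizons, the worst-case cost of indivisibility per period therefore has order $1/R^2$, up to logarithmic factors.

## 5 Conclusions

We have shown that, under fixed recourse, binary policies can follow any real-valued policy in all scenarios with an error far below the square-root rate of online balancing. Up to the factorization norm and a logarithmic factor, the worst-case error is $\min\{\epsilon^{-1/2},n^{1/3}\}$. With a positive margin and a somewhat larger buffer, the rounding takes polynomial time, so binary decisions inherit the scalability of real-valued decision rules.

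Two questions remain open. The first is whether the optimal exponents can be attained in time polynomial in both $m$ and $n$. The second is whether $\Delta_\epsilon(B)=O(\epsilon^{-1/2})$ holds with an absolute constant for columns of norm at most one. An affirmative answer would unify the last two bounds of Theorem 3.

## 6 Appendix: Technical proofs

We first prove the third bound in Theorem 3. The splitting operation and the induction are those of Karingula and Lovett [17]. We use a shorter shift, which makes the last decision possible for a whole interval of inputs.

**Lemma 4** *Let $\epsilon\in(0,1/2]$ and $\omega=1+\epsilon$. Let $\mu$ be a probability density on $\mathbb R^m\times\{0,1\}^j$, with respect to Lebesgue measure times counting measure. Suppose that $\mu$ has mean $\bar z$ and vanishes outside a compact convex set $K\subset\mathbb R^{m+j}$. Extend $b_1,\dots,b_n$ by zeros, and assume that*

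$$\|\mu(\cdot+\omega b_t)-\mu(\cdot-\omega b_t)\|_{L^1}\le2\epsilon/\omega,\qquad t=1,\dots,n. \tag{6.1}$$

*Then some rounding rule ensures $\bar z+\sum_t(f_t-y_t)b_t\in K$ for all $f\in[\epsilon,1-\epsilon]^n$.*

*Proof* We use induction on $n$, for all $j$ at once. For $n=0$, convexity gives $\bar z\in K$. For $n\ge1$, put $v=\omega b_n$ and define

$$\mu'(z,1)=\tfrac12\min\{\mu(z+v),\mu(z-v)\},\qquad\mu'(z,0)=\tfrac12\max\{\mu(z+v),\mu(z-v)\}.$$

This is a probability density with mean $(\bar z,q)$, where

$$q=\frac12-\frac14\|\mu(\cdot+v)-\mu(\cdot-v)\|_{L^1}\in\Big[\frac1{2\omega},\frac12\Big].$$

Sorting two pairs of numbers does not increase their $\ell_1$-distance. Hence $\mu'$ satisfies (6.1) for $t<n$. It vanishes outside the convex hull $K'$ of the two sets

$$\big((K-v)\cap(K+v)\big)\times\{1\}\qquad\text{and}\qquad\big(K+[-v,v]\big)\times\{0\}.$$

By induction, a rule for the first $n-1$ decisions ensures $(z,q)\in K'$, where $z=\bar z+\sum_{t<n}(f_t-y_t)b_t$. Thus

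$$z=qz_1+(1-q)(z_0+\tau v),\qquad\text{with }z_1\pm v\in K,\ \ z_0\in K,\ \ |\tau|\le1.$$

By convexity, $z+\eta b_n\in K$ for every $\eta$ in the closed interval with center $-(1-q)\omega\tau$ and radius $q\omega$. This interval has length $2q\omega\ge1$, and its distance from zero is at most $(1-2q)\omega\le\epsilon$. It therefore meets $[f_n-1,f_n]$ and contains one of the two endpoints. We set $y_n=0$ if $z+f_nb_n\in K$, and $y_n=1$ otherwise. □

*Proof of the third bound in Theorem 3* Let $\epsilon>0$. Apply Lemma 4 with $j=0$, $\mu=\mu_R$, $K=[-R,R]^m$ and $R=\pi\omega^2/\epsilon\le8/\epsilon$. The mean of $\mu_R$ is zero. By (2.11), the left-hand side of (6.1) is at most $2\omega\pi/R=2\epsilon/\omega$. □

It remains to prove Lemma 3. We combine the self-balancing walk of Alweiss et al. [3] with the digit-by-digit rounding of Lovász et al. [19]. We include the details for completeness.

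*Proof of Lemma 3* Put $k=\lceil\log_2(2n/\delta)\rceil$ and $\Lambda=2\log(2knM/\delta)\ge1$.

First fix vectors $\tilde v_t\in\{0,v_t\}$. We draw signs $\chi_t$ and set $w_t=\sum_{\tau\le t}\chi_\tau\tilde v_\tau$. Let $\mathcal A_t$ be the event that $p_i^\top w_\tau\le\Lambda$ for all $i\le M$ and $\tau\le t$. On $\mathcal A_{t-1}$, give $\chi_t$ the conditional mean $-\tilde v_t^\top w_{t-1}/\Lambda\in[-1,1]$. Otherwise use a fair sign. The law of the process is invariant under reversing all signs, so $\mathbb E\chi_t=0$.

For any vector $p$, write $\theta=p^\top\tilde v_t$ and $p'=p-\theta\tilde v_t/\Lambda$. Then $\|p'\|^2\le\|p\|^2-\theta^2/\Lambda$. On $\mathcal A_{t-1}$, Hoeffding's lemma bounds the conditional mean of $\exp(p^\top w_t)$ by $\exp(p'^\top w_{t-1}+\theta^2/2)$. Induction on $t$ gives

$$\mathbb E\big[\exp(p^\top w_t)\mathbf 1(\mathcal A_{t-1})\big]\le\exp(\Lambda\|p\|^2/2)\qquad\text{for all }p.$$

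By Markov's inequality and a union bound, $\mathcal A_n$ fails with probability at most $nM\exp(-\Lambda/2)=\delta/(2k)$.

Now set $f_t^{(k)}=2^{-k}\lfloor2^kf_t\rfloor$. For $j=k,\dots,1$, run an independent copy of the walk as follows.

- If $2^jf_t^{(j)}$ is odd, take $\tilde v_t=v_t$ and $f_t^{(j-1)}=f_t^{(j)}+2^{-j}\chi_t$.
- Otherwise, take $\tilde v_t=0$ and $f_t^{(j-1)}=f_t^{(j)}$.

Then $f_t^{(j-1)}$ is a multiple of $2^{1-j}$ in $[0,1]$, so $y=f^{(0)}$ is binary. All $k$ steps for index $t$ can be performed as soon as $f_t$ is known.

The input of each walk is independent of its own random seed. Hence $\mathbb Ey=f^{(k)}$, which proves (i). With probability at least $1-\delta/2$, no walk fails. In that event, every partial error is at most

$$\gamma n2^{-k}+\gamma\Lambda\sum_{j=1}^k2^{-j}\le\gamma(1+\Lambda)$$

in every coordinate. Since $\Lambda=O(\ell_\delta)$, this proves (ii). □
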